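\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Gal}{\mathcal{G}}

\title{Conflict graphs with closed-form or local back-off rates in CSMA/CA networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ideal CSMA/CA model, each achievable throughput vector is realized by exactly one vector of back-off rates. Van Houdt showed that on a chordal conflict graph these rates have a closed form, in which a node needs only its own target and those of its neighbors. We determine how far these two properties extend. Both answers are stated in terms of the atoms of the graph, its maximal induced subgraphs without a clique separator.

First, we give a formula for the rates whenever every atom is complete or is a ring of four or five cliques, possibly with a central clique. It holds for every achievable vector and uses one square root per non-complete atom. We prove that on no other conflict graph can the rates be written, throughout the achievable region, with arithmetic operations and real roots, exponentials and logarithms, even if case distinctions are allowed.

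Second, we prove for every conflict graph that the rate of one node depends on the target of another if and only if the two nodes belong to a common atom.
\end{abstract}

\section{Introduction}

In a carrier-sense multiple access network with collision avoidance (CSMA/CA), a node waits for a random back-off period before each transmission and stays silent while an interfering node is active. The ideal model of such a network \cite{boorstyn} assumes saturated nodes and instantaneous sensing, so that a conflict graph and the back-off rates determine all throughputs. The achievable throughput vectors are known \cite{jiang}, and each of them corresponds to one rate vector \cite{vandeven}. A designer would like to write this vector down, and to let each node evaluate its own entry from nearby information.

Van Houdt \cite[Theorem 4]{vh} achieved both aims for chordal conflict graphs. He also observed that on a ring of four nodes a closed form still exists but involves the target of a non-neighbor. The goal set in \cite{vh} is to identify the conflict graphs that admit explicit rates. Subsequent work \cite{vh2,swamy} recovered the chordal formula from free energy approximations and used rings of four nodes to improve these approximations, but did not characterize those graphs.

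In this paper we give such a characterization for real formulas, and we settle the question of locality. We prove the following.
\begin{itemize}
\item The rates can be expressed on the achievable region by arithmetic operations and real roots, exponentials and logarithms if and only if every atom of the conflict graph is complete or is a ring of four or five cliques, possibly with a central clique (Theorem~\ref{th:main}). For these graphs we give a formula that contains the chordal one as a special case. We also describe them by forbidden induced subgraphs.
\item On an arbitrary conflict graph, the rate of node $j$ depends on the target of another node $i$ if and only if some atom contains both (Theorem~\ref{th:local}).
\end{itemize}
Trigonometric functions and roots of complex numbers are not among the operations allowed in the first result. Both proofs use an algebraic limit in which one back-off rate tends to $-1$. This removes the node and turns its neighborhood into a clique.

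Section~\ref{sec:model} fixes the model and the meaning of a closed form, and Section~\ref{sec:ring} solves the special case of rings. Section~\ref{sec:main} presents the general formula and the classification, whose impossibility part is proved in Section~\ref{sec:no} and the Appendix. Section~\ref{sec:local} deals with locality. Sections~\ref{sec:related} and~\ref{sec:concl} cover related work and conclusions.

\section{Model description}\label{sec:model}

Let $G=(V,E)$ be a finite simple conflict graph. We write $N(v)$ for the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, $G[W]$ for the subgraph induced by $W$, and $G-W=G[V\setminus W]$. The empty set counts as a clique. The ring with $k$ nodes is denoted by $C_k$. A \emph{hole} is an induced $C_k$ with $k\ge4$, and a graph is \emph{chordal} if it has no hole.

For back-off rates $\vec\nu>0$, the set of active nodes equals the independent set $I$ with stationary probability $\prod_{v\in I}\nu_v/Z_G$, where $Z_G=\sum_I\prod_{v\in I}\nu_v$ \cite{boorstyn}. Thus $q_B=Z_{G-B}/Z_G$ is the probability that all nodes of $B$ are idle, and the throughput of $v$ is
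\begin{equation}\label{eq:theta}
\theta_v=\nu_v\,q_{N[v]}=\frac{\nu_v}{1+\nu_v}\,q_{N(v)}.
\end{equation}
Put $\theta(B)=\sum_{v\in B}\theta_v$. We have
\begin{equation}\label{eq:add}
q_{B\cup\{v\}}=q_B-\theta_v\qquad\text{if }B\subseteq N(v).
\end{equation}
In particular $q_K=1-\theta(K)$ for every clique $K$.

The map $\vec\nu\mapsto\vec\theta$ is a bijection from the positive orthant onto the set $\Gamma=\Gamma(G)$ of \emph{achievable} vectors, which is the interior of the convex hull of the indicator vectors of the independent sets \cite{jiang,vandeven}. Its Jacobian matrix with respect to $\log\vec\nu$ is the covariance matrix of the activity indicators, which is positive definite. The inverse $\vec\nu(\vec\theta)$ is therefore analytic, and
\begin{equation}\label{eq:sym}
\frac{\partial\log\nu_j}{\partial\theta_i}=\frac{\partial\log\nu_i}{\partial\theta_j}.
\end{equation}
A function on $\Gamma$ \emph{depends on} $\theta_i$ if its partial derivative with respect to $\theta_i$ is not identically zero.

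The rates have a \emph{closed form on an open ball} $D\subseteq\Gamma$ if they belong to a field $\R(\vec\theta,\beta_1,\ldots,\beta_m)$, where each $\beta_k$ is a real analytic function on $D$ that is the exponential, the logarithm or a real root (of any order) of an element of $\R(\vec\theta,\beta_1,\ldots,\beta_{k-1})$. We say that $G$ has \emph{closed-form rates} if every ball in $\Gamma$ contains a ball on which the rates have a closed form. This allows arbitrary real constants and different formulas in different parts of $\Gamma$.

\section{A special case: rings of cliques}\label{sec:ring}

Let $k\ge4$. A \emph{thick $k$-ring} is a graph whose nodes are partitioned into non-empty cliques $X_1,\ldots,X_k$ and a possibly empty clique $U$. Every node of $X_j$ is adjacent to every node of $X_{j-1}\cup X_{j+1}\cup U$, with indices modulo $k$, and there are no other edges between different parts.

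For a throughput vector $\vec\theta$, define numbers $m_j$ and polynomials $\Phi_0,\Phi_1$ by
\[
m_j=1-\frac{2\theta(X_j)}{1-\theta(U)},\qquad
\prod_{j=1}^k(m_j+s)=\Phi_0(s^2)+s\,\Phi_1(s^2).
\]
Let $\tau$ be the largest real root of $\Phi_0-\Phi_1$, and set
\begin{equation}\label{eq:ring}
\nu_i=\begin{cases}
\dfrac{\theta_i}{\theta(X_j)}\cdot\dfrac{\tau-m_j^2}{(m_{j-1}+m_j)(m_j+m_{j+1})},& i\in X_j,\\[3mm]
\dfrac{\theta_i}{1-\theta(U)}\cdot\dfrac{2\Phi_0(\tau)}{\prod_{j=1}^k(m_j+m_{j+1})},& i\in U.
\end{cases}
\end{equation}
For a plain ring, this parametrization of the rates and the corresponding value of $Z$ appear, for a different purpose, in \cite[Section 6]{rv}.

\begin{theorem}\label{th:ring}
On a thick $k$-ring, a positive vector $\vec\theta$ is achievable if and only if $\theta(U\cup X_j\cup X_{j+1})<1$ for all $j$ and, when $k$ is odd, $\sum_j\theta(X_j)<\frac{k-1}{2}(1-\theta(U))$. In that case $\tau$ exists and the rates that achieve $\vec\theta$ are given by \eqref{eq:ring}.
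\end{theorem}

\begin{proof}
Every independent set satisfies the weak form of these linear inequalities and the empty set satisfies them strictly, so they are necessary. Assume that they hold. Then $m_j<1$ and $m_j+m_{j+1}>0$ for all $j$, and $\sum_jm_j>1$ if $k$ is odd. Hence $\mu=\max_jm_j$ lies in $(0,1)$ and $m_j>-\mu$ for all $j$. Consider
\begin{equation}\label{eq:Psi}
\Psi(s)=(1-s)\prod_j(m_j+s)-(1+s)\prod_j(m_j-s)=2s\bigl(\Phi_1(s^2)-\Phi_0(s^2)\bigr).
\end{equation}
As $\Psi(\mu)>0$, the polynomial $\Phi_0-\Phi_1$ is negative at $\mu^2$. Its leading coefficient is $1$ for even $k$ and $\sum_jm_j-1>0$ for odd $k$. So $\tau$ exists and $s=\sqrt\tau>\mu$.

We first treat $C_k$. Index rows and columns by $0$ (idle) and $1$ (active), and let
\[
M_j=\begin{pmatrix}\dfrac{m_j+m_{j+1}}{s+m_j}&\dfrac{s-m_{j+1}}{s+m_j}\\[2mm]1&0\end{pmatrix},
\qquad p_j=\frac1{2s}(s+m_j,\ s-m_j).
\]
Each $M_j$ is stochastic and $p_jM_j=p_{j+1}$. The weight $\prod_jM_j(z_j,z_{j+1})$ of $\vec z\in\{0,1\}^k$ vanishes unless $\vec z$ is an independent set. In that case it equals $\prod_jM_j(0,0)\prod_j\nu_j^{z_j}$, with $\nu_j$ as in \eqref{eq:ring}.

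The cyclic product $M_jM_{j+1}\cdots M_{j-1}$ is stochastic, fixes $p_j$, and has determinant
\[
r=\prod_l\frac{m_l-s}{m_l+s}\in(-1,1).
\]
It therefore equals $rI+(1-r)\mathbf 1p_j$. Its diagonal entries are the total weights of the states in which $j$ is idle and active, respectively. Their sum is $1+r$ and their difference is $(1-r)m_j/s$. Since $\Psi(s)=0$ is equivalent to $1-r=s(1+r)$, node $j$ has throughput $(1-m_j)/2$, as required. Moreover
\[
Z_{C_k}=\frac{1+r}{\prod_jM_j(0,0)}=\frac{2\Phi_0(\tau)}{\prod_j(m_j+m_{j+1})}.
\]

In a thick ring, $X_j$ acts as a single node whose rate is the sum of its rates, and its throughput is shared in proportion to these rates. With the rates \eqref{eq:ring}, the normalizing constant is $Z_{C_k}+\sum_{i\in U}\nu_i=Z_{C_k}/(1-\theta(U))$. So each $i\in U$ has throughput $\theta_i$, and $X_j$ has throughput $(1-\theta(U))(1-m_j)/2=\theta(X_j)$.
\end{proof}

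The polynomial $\Phi_0-\Phi_1$ has degree $\lfloor k/2\rfloor$. If $e_l$ denotes the $l$-th elementary symmetric polynomial of the $m_j$, we obtain
\begin{equation}\label{eq:tau}
\tau=\frac{-b+\sqrt{b^2-4ac}}{2a},\qquad
(a,b,c)=\begin{cases}(1,\ e_2-e_1,\ e_4-e_3),&k=4,\\ (e_1-1,\ e_3-e_2,\ e_5-e_4),&k=5.\end{cases}
\end{equation}
For instance, if all targets on $C_4$ equal $1/4$, then $\tau=1/4+1/\sqrt2$ and $\nu_i=1/\sqrt2$, the value reported in \cite{vh}. If all targets on $C_5$ equal $3/11$, then $\tau=125/121$ and $\nu_i=1$.

\section{Conflict graphs with closed-form rates}\label{sec:main}

A \emph{clique separator} of a graph is a clique whose removal leaves a disconnected graph. An \emph{atom} of $G$ is a maximal set $A\subseteq V$ such that $G[A]$ has no clique separator; we identify $A$ with $G[A]$. The atoms can be arranged in an \emph{atom tree} $(\mathcal A,\mathcal E)$, in which the atoms containing a given node form a subtree and $A\cap A'$ is a clique for every $(A,A')\in\mathcal E$. Such a tree can be found in polynomial time \cite{tarjan,leimer,berry}. A graph is chordal exactly when all its atoms are complete \cite{dirac}, and an atom tree is then a clique tree.

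\subsection{Atom tree representation}

Let $\nu_i^A$, for $i\in A$, be the rates that achieve $\vec\theta_A=(\theta_i)_{i\in A}$ in $G[A]$. The following reduction is the version for our model of the decomposition of maximum likelihood estimates along cliques \cite{frydenberg}.

\begin{prop}\label{prop:atoms}
We have $\vec\theta\in\Gamma(G)$ if and only if $\vec\theta_A\in\Gamma(G[A])$ for every atom $A$, and then
\begin{equation}\label{eq:atoms}
\nu_i(\vec\theta)=\theta_i\prod_{A\in\mathcal A,\ i\in A}\frac{\nu_i^A}{\theta_i}
\prod_{(A,A')\in\mathcal E,\ i\in A\cap A'}\bigl(1-\theta(A\cap A')\bigr).
\end{equation}
\end{prop}

\begin{proof}
A distribution with full support on the independent sets of $G$ induces one with full support on those of $G[A]$. This gives necessity.

Conversely, let $\pi_A$ be the stationary distribution on $G[A]$ with throughputs $\vec\theta_A$. Its marginal on a clique $K\subseteq A$ is
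\[
\pi_K(\vec z)=(1-\theta(K))\prod_{i\in K}\Bigl(\frac{\theta_i}{1-\theta(K)}\Bigr)^{z_i},
\]
which does not involve $A$. Every edge lies in an atom, so $\vec z$ is independent if and only if its restriction to each atom is. By summing out the leaves of the tree one at a time, we see that $\prod_A\pi_A/\prod_{(A,A')\in\mathcal E}\pi_{A\cap A'}$ is a distribution on the independent sets of $G$ with marginals $\pi_A$. It is proportional to $\prod_i\nu_i^{z_i}$ with $\nu_i$ as in \eqref{eq:atoms}, because the subtree of atoms containing $i$ has one more vertex than it has edges.
\end{proof}

For a complete atom we have
\begin{equation}\label{eq:clique}
\nu_i^A=\theta_i/(1-\theta(A)).
\end{equation}
Hence \eqref{eq:atoms} reduces to \cite[Theorem 4]{vh} when $G$ is chordal.

\subsection{The classification}

We need eleven small graphs. Here $P_k$ is the path with $k$ nodes and $+$ denotes disjoint union.
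\begin{itemize}
\item $H_1$ is the complete bipartite graph $K_{2,3}$.
\item $H_2,H_3,H_4,H_5$ are the complements of $P_4+P_2$, $P_6$, $P_2+P_2+P_2$ and $C_6$, respectively.
\item $H_6,H_7,H_8$ consist of the ring $1,2,3,4,5$ and a node $6$, with $N(6)=\{1,2,3,4\}$, $\{2,5\}$ and $\{1,3,4\}$, respectively.
\item $H_9,H_{10},H_{11}$ consist of the same ring and two nodes $6,7$. The pair $(N(6),N(7))$ equals $(\{5,1,2\},\{1,2,3\})$, $(\{1,2,7\},\{3,4,6\})$ and $(\{1,7\},\{3,4,6\})$, respectively.
\end{itemize}
We call $H_1,\ldots,H_{11}$ and the rings $C_k$ with $k\ge6$ the \emph{obstructions}. The next proof classifies nodes by their neighbors on a hole, as is done for larger graph classes in \cite{bpv}.

\begin{lemma}\label{lem:structure}
If $G$ has no obstruction as an induced subgraph, then each atom of $G$ is complete or is a thick $4$-ring or $5$-ring.
\end{lemma}

\begin{proof}
We may assume that $G$ is a single non-complete atom. It then has a hole, and all its holes have length $4$ or $5$. Since $H_1,H_6,H_7,H_8$ are excluded, every hole has the following property.
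\begin{quote}
$(*)$ The neighbors on the hole of a node outside it form a clique, three consecutive nodes, or the whole hole.
\end{quote}
For a hole $C=c_1\cdots c_k$, let $X_j$ be the set of nodes $x$ with $N[x]\cap C=N[c_j]\cap C$. Let $U$ be the set of nodes adjacent to all of $C$, and let $Q(C)=U\cup X_1\cup\cdots\cup X_k$.

We claim that these sets form a thick $k$-ring. Adjacencies that involve a node of $C$ are correct by definition. Take $x\in X_j\setminus C$ and another node $x'\in Q(C)\setminus C$, and let $C'$ be the hole obtained from $C$ by replacing $c_j$ with $x$. Up to symmetry, the possible violations are the following.
\begin{itemize}
\item If $x'\in X_j$ is not adjacent to $x$, then $x'$ violates $(*)$ on $C'$.
\item If $x'\in X_{j+1}$ is not adjacent to $x$, then $C\cup\{x,x'\}$ induces $H_3$ for $k=4$ and $H_9$ for $k=5$.
\item If $x'\in X_{j+2}$ is adjacent to $x$, or $x'\in U$ is not, then $C\cup\{x,x'\}$ induces $H_2$ for $k=4$, and $x'$ violates $(*)$ on $C'$ for $k=5$.
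\item Two non-adjacent nodes of $U$ and four nodes of $C$ induce $H_4$ for $k=4$ and $H_2$ for $k=5$.
\end{itemize}
This proves the claim.

Choose $C$ so that $Q=Q(C)$ is as large as possible. Any choice of one node from each $X_j$ gives a hole $C'$ with $Q(C')\supseteq Q$, and hence $Q(C')=Q$. Suppose that $G-Q$ has a component $Y$. Its neighbors in $Q$ do not form a clique, since this would be a clique separator. After replacing $C$ by a suitable $C'$, we may thus assume that $Y$ has two non-adjacent neighbors on $C$.

Let $p_1\cdots p_l$ be a shortest path in $Y$ whose neighbors on $C$ do not form a clique. By $(*)$ we have $l\ge2$. The sets $N_1$ and $N_2$ of neighbors on $C$ of $\{p_1,\ldots,p_{l-1}\}$ and of $\{p_2,\ldots,p_l\}$ are cliques, and there are non-adjacent $a\in N_1\setminus N_2$ and $b\in N_2\setminus N_1$. On the path, $a$ is adjacent only to $p_1$ and $b$ only to $p_l$. By minimality the path is induced.

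Suppose first that $N_1\cup N_2$ lies within three consecutive nodes $a,c,b$. Replacing $c$ by the path gives a hole of length $k+l-1$, so $k=4$ and $l=2$. Node $c$ is adjacent to $a$ and $b$ but not to their common neighbor on this new hole, contrary to $(*)$.

Otherwise $N_1$ and $N_2$ are disjoint, so the inner nodes of the path have no neighbor on $C$. Up to symmetry, $N_2=\{c_3,c_4\}$, and either $N_1=\{c_1,c_2\}$, or $k=5$ and $N_1=\{c_1\}$. Replacing $c_2,c_3$ by the path gives a hole of length $k+l-2$, so $k+l\le7$. Then $C$ and the path induce $H_5$, $H_{10}$ or $H_{11}$. This contradiction shows that $V=Q$.
\end{proof}

\begin{theorem}\label{th:main}
For a conflict graph $G$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $G$ has closed-form rates, in the real sense defined in Section~\ref{sec:model}.
\item[(b)] Every atom of $G$ is complete or is a thick $4$-ring or $5$-ring.
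\item[(c)] $G$ has no hole of length at least $6$ and none of $H_1,\ldots,H_{11}$ as an induced subgraph.
\end{itemize}
When they hold, the rates that achieve any $\vec\theta\in\Gamma$ are given by \eqref{eq:atoms}, with $\nu_i^A$ taken from \eqref{eq:clique} for the complete atoms and from \eqref{eq:ring} and \eqref{eq:tau} for the others.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:structure} shows that (c) implies (b). Under (b), Theorem~\ref{th:ring} and Proposition~\ref{prop:atoms} give the formula, and hence (a). That (a) implies (c) follows from Lemmas~\ref{lem:casus}, \ref{lem:long} and~\ref{lem:eleven} below.
\end{proof}

\noindent{\bf Remarks.}

1) Besides the chordal graphs, the class contains the $2\times n$ grids, the wheels with four or five spokes, and all graphs obtained by repeatedly gluing two members along a clique. By (b), membership can be tested in polynomial time.

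2) Whenever a closed form exists, one square root per non-complete atom suffices. Nested roots, higher real roots, exponentials, logarithms and case distinctions do not enlarge the class.

3) The restriction to real operations matters. For $6\le k\le9$, Theorem~\ref{th:ring} leads to a cubic or a quartic, which can be solved with complex radicals.

\section{Conflict graphs without closed-form rates}\label{sec:no}

We now regard \eqref{eq:theta} as a rational map of complex variables. For a graph $H$, its Jacobian is not identically zero, so $\R(\vec\nu)$ is a finite extension of $\R(\vec\theta)$. Let $d(H)$ be its degree. For $\vec\theta^*$ outside a proper algebraic subset, there are exactly $d(H)$ complex rate vectors with throughputs $\vec\theta^*$, and at each of them the Jacobian and all polynomials $Z_{H[W]}$ are non-zero. We call such a point \emph{generic}.

Each of these solutions extends to a local holomorphic inverse, called a \emph{branch}. The branches are the conjugates of $\vec\nu$ over $\R(\vec\theta)$. They generate a Galois extension $\mathcal F_H$ of $\R(\vec\theta)$, whose group $\Gal(H)$ permutes them faithfully and transitively. If $\vec\theta^*\in\Gamma(H)$, the \emph{positive} branch is the actual rate vector, and complex conjugation is an element of $\Gal(H)$ that fixes exactly the real branches.

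Call $H$ \emph{bad} if, at some generic point of $\Gamma(H)$, some $g\in\Gal(H)$ has a cycle of odd prime length that contains the positive branch and consists of real branches. We show that a bad induced subgraph rules out closed-form rates, and then that all obstructions are bad.

\subsection{Bad subgraphs}

\begin{lemma}\label{lem:lift}
Let $H=G[W]$ and let $\vec\theta^*\in\Gamma(H)$ be generic. Every branch $b$ of $H$ has a \emph{lift} $\hat b$, which is a local inverse of the throughput map of $G$ near $(\vec\theta^*,0)$ with $\hat b(\vec\theta_W,0)=(b(\vec\theta_W),0)$. Real branches have real lifts. Nearby points with positive coordinates lie in $\Gamma(G)$, and there the lift of the positive branch equals $\vec\nu(\vec\theta)$. The Taylor coefficients of $\hat b$ in the variables $\vec\theta_{V\setminus W}$ lie in $\mathcal F_H$, and applying $g\in\Gal(H)$ to them gives the lift of $gb$.
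\end{lemma}

\begin{proof}
At $(b(\vec\theta^*),0)$ the Jacobian matrix of $G$ is block triangular. One diagonal block is the Jacobian matrix of $H$. The other is diagonal, with entries $Z_{H-N(v)}/Z_H\ne0$ for $v\notin W$. The inverse function theorem gives $\hat b$, which is real if $b$ is.

For the positive branch, the rates in $W$ and all $q_{N[v]}$ stay positive nearby. So $\nu_v=\theta_v/q_{N[v]}>0$ when $\theta_v>0$, and $\hat b$ is the unique positive solution.

By implicit differentiation, each Taylor coefficient of $\hat b$ is obtained by evaluating at $(b(\vec\theta_W),0)$ a real rational function that is the same for all branches. This proves the last statement.
\end{proof}

The next proof combines the classical argument for the \emph{casus irreducibilis} (see \cite{isaacs}) with Liouville's treatment of exponentials and logarithms (see \cite{khovanskii}).

\begin{lemma}\label{lem:casus}
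If $G$ has a bad induced subgraph, then $G$ does not have closed-form rates.
\end{lemma}

\begin{proof}
Let $H=G[W]$ be bad, with $\vec\theta^*$, $g$ and a cycle of odd prime length $p$ as in the definition. Let $M$ be the field generated over $\R(\vec\theta)$ by the lifts of the $p$ branches in this cycle. Acting on Taylor coefficients, $g$ defines an automorphism of $M$ of order $p$. It fixes $\R(\vec\theta)$ and moves some coordinate $\alpha$ of the positive lift. If $L$ is its fixed field, then $M=L(\alpha)$ is cyclic of degree $p$ over $L$.

By Lemma~\ref{lem:lift} there is a ball in $\Gamma(G)$ on which the $p$ lifts are real analytic and $\alpha$ is one of the actual rates. Suppose that the rates have a closed form on a ball $D$ inside it. We work in the field of quotients of real analytic functions on $D$, whose only roots of unity are $\pm1$. The fields $L_k=L(\beta_1,\ldots,\beta_k)$ are closed under partial derivatives, because $L$ is algebraic over $\R(\vec\theta)$. We have $\alpha\notin L_0$ and $\alpha\in L_m$.

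Assume that $\beta=\beta_k$ is algebraic over $L_{k-1}$, with minimal equation $\beta^t+a_{t-1}\beta^{t-1}+\cdots+a_0=0$. Apply any partial derivative $\partial$ to this equation.
\begin{itemize}
\item If $\beta=\log f$, minimality gives $t\,\partial\beta+\partial a_{t-1}=0$. So $t\beta+a_{t-1}$ is constant and $\beta\in L_{k-1}$.
\item If $\beta=\exp f$, minimality gives $\partial a_0=t\,a_0\,\partial f$. So $a_0/\beta^t$ is constant and $\beta^t\in L_{k-1}$.
\end{itemize}
We can therefore refine the chain $(L_k)$ so that each step $F\subset F(\beta)$ either is transcendental, or has $\beta\notin F$ and $\beta^t\in F$ for a prime $t$.

Consider the step with $\alpha\in F(\beta)\setminus F$. It is not transcendental, since $\alpha$ is algebraic over $F$. The only possible roots of $x^t-\beta^t$ in our ambient field are $\pm\beta$. This binomial of prime degree thus has no root in $F$ and is irreducible. On the other hand, $F(\alpha)$ is Galois of degree $p$ over $F$. It follows that $t=p$ and that $F(\beta)=F(\alpha)$ contains $p\ge3$ distinct roots of $x^p-\beta^p$, which is impossible.
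\end{proof}

\begin{lemma}\label{lem:criterion}
$H$ is bad if one of the following holds at some generic point of $\Gamma(H)$.
\begin{itemize}
\item[(i)] All branches are real and $|\Gal(H)|$ has an odd prime factor.
\item[(ii)] At least three branches are real, $d(H)\le6$, and $\Gal(H)$ is primitive.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), take an element of odd prime order. By transitivity, one of its conjugates moves the positive branch.

In case (ii), a primitive group of degree at least $3$ is not a $2$-group, so we are done by (i) if all branches are real. Otherwise exactly two are non-real, and complex conjugation is a transposition. By Jordan's theorem, a primitive group with a transposition is the full symmetric group. It thus contains a $3$-cycle on the positive branch and two other real ones.
\end{proof}

\subsection{Eliminating a node}

Let $G*v$ be obtained from $G$ by making $N(v)$ a clique and deleting $v$. Consider the birational change of variables
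\begin{equation}\label{eq:sub}
\nu_v=\varepsilon-1,\qquad \nu_w=\varepsilon y_w\quad(w\in N(v)),\qquad \nu_w=y_w\quad(w\notin N[v]).
\end{equation}
The independent sets that avoid $N(v)$ contribute $\varepsilon Z_{G-N[v]}(\vec y)$ to $Z_G$. Those with $j\ge1$ nodes in $N(v)$ carry a factor $\varepsilon^j$. Hence $Z_G=\varepsilon Z_{G*v}(\vec y)+O(\varepsilon^2)$, and the same expansion applies to the terms that contain a given node $w\ne v$.

Mark quantities of $G*v$ with rates $\vec y$ by a bar. For $w\neq v$, and for a set $B\ni v$ with $B^*=(B\cup N(v))\setminus\{v\}$, we obtain
\begin{equation}\label{eq:elim}
\theta_w=\bar\theta_w+O(\varepsilon),\qquad
\frac1{\theta_v}=-\frac{\varepsilon}{\bar q_{N(v)}}+O(\varepsilon^2),\qquad
\frac{q_B}{\theta_v}=-\frac{\bar q_{B^*}}{\bar q_{N(v)}}+O(\varepsilon).
\end{equation}

\begin{lemma}\label{lem:val}
Suppose that, for a graph $H$, we can write $\R(\vec\nu)=\R(\varepsilon,\vec y)$ and $\R(\vec\theta)=\R(\sigma,t_1,\ldots,t_{n-1})$, each with $n=|V(H)|$ generators. Suppose also that $\sigma=O(\varepsilon)$ and $t_j=\bar t_j(\vec y)+O(\varepsilon)$, with the $\bar t_j$ algebraically independent. Then the degree of the normal closure of $\R(\vec y)$ over $\R(\bar t_1,\ldots,\bar t_{n-1})$ divides $|\Gal(H)|$. In particular, $|\Gal(H*v)|$ divides $|\Gal(H)|$.
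\end{lemma}

\begin{proof}
The $\varepsilon$-adic valuation of $\R(\vec\nu)$ has residue field $\R(\vec y)$. It is trivial on $\R(t_1,\ldots,t_{n-1})$ and positive on $\sigma$, so its restriction to $\R(\vec\theta)$ has residue field $\R(\bar t_1,\ldots,\bar t_{n-1})$. Extend the valuation to $\mathcal F_H$. The residue field of $\mathcal F_H$ contains $\R(\vec y)$ and is Galois over $\R(\bar t_1,\ldots,\bar t_{n-1})$. Its group is a quotient of the decomposition subgroup of $\Gal(H)$, which proves the first statement. For the second, use \eqref{eq:sub} and \eqref{eq:elim} with $\sigma=1/\theta_v$ and the other throughputs as the $t_j$.
\end{proof}

\subsection{The obstructions are bad}

\begin{lemma}\label{lem:long}
We have $d(C_k)=\lfloor k/2\rfloor$ for $k\ge4$, and $C_k$ is bad for $k\ge6$.
\end{lemma}

\begin{proof}
By \eqref{eq:ring} we have $\R(\vec\nu)=\R(\vec\theta,\tau)$. The polynomials $\Pi_\pm=(1\mp s)\prod_{j\ge2}(m_j\pm s)$ are coprime, and \eqref{eq:Psi} gives
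\[
\frac{\Psi}{s}=m_1\,\frac{\Pi_+-\Pi_-}{s}+(\Pi_++\Pi_-).
\]
This polynomial has degree one in $m_1$ and coprime coefficients, so it is irreducible. Hence $\Phi_0-\Phi_1$ is irreducible over $\R(\vec\theta)$, and $d(C_k)=\lfloor k/2\rfloor$. For $k\ge6$, repeated elimination turns $C_k$ into $C_6$, so $3$ divides $|\Gal(C_k)|$ by Lemma~\ref{lem:val}.

Take a generic point of $\Gamma(C_k)$ with all $m_j>0$. For real $y$, the number $\Psi(\mathrm iy)$ is $2\mathrm i$ times the imaginary part of $(1-\mathrm iy)\prod_j(m_j+\mathrm iy)$. The argument of this product is
\[
\sum_j\arctan(y/m_j)-\arctan y.
\]
It runs from $0$ to $(k-1)\pi/2$ as $y$ runs from $0$ to $\infty$, and so passes through $\pi,2\pi,\ldots,(\lfloor k/2\rfloor-1)\pi$. This gives $\lfloor k/2\rfloor-1$ distinct negative roots $-y^2$ of $\Phi_0-\Phi_1$, in addition to its positive root. All branches are therefore real, and Lemma~\ref{lem:criterion}(i) applies.
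\end{proof}

\begin{lemma}\label{lem:eleven}
The graphs $H_1,\ldots,H_{11}$ are bad.
\end{lemma}

The Appendix proves this lemma by checking Lemma~\ref{lem:criterion}(ii) for each graph. This completes the proof of Theorem~\ref{th:main}.

\section{Locality of the back-off rates}\label{sec:local}

By Proposition~\ref{prop:atoms}, a node needs only the targets in its own atoms. We now show that it needs all of them. Restricting to holes is not enough, because two non-adjacent nodes of an atom need not lie on a common hole. Throughout this section, $i$ is a fixed node.

\begin{lemma}\label{lem:minor}
The probability $q_B$ depends on $\theta_i$ in $G$ in each of the following cases.
\begin{itemize}
\item[(a)] For some $W\ni i$, the probability $q_{B\cap W}$ depends on $\theta_i$ in $G[W]$.
\item[(b)] For some $v\in B\setminus N[i]$, the probability $\bar q_{B^*}$ depends on $\theta_i$ in $G*v$.
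\end{itemize}
\end{lemma}

\begin{proof}
A rational function of $\vec\nu$ is independent of $\theta_i$ exactly when the Jacobian determinant of this function and the $\theta_w$, $w\ne i$, vanishes identically. This is an identity of rational functions, so it persists outside the positive orthant and under birational changes of variables. Assume that $q_B$ is independent of $\theta_i$.

For (b), the Jacobian determinant of $q_B/\theta_v$, $1/\theta_v$ and the $\theta_w$, $w\neq i,v$, with respect to the variables $(\varepsilon,\vec y)$ of \eqref{eq:sub} vanishes. By \eqref{eq:elim}, at $\varepsilon=0$ the row of $1/\theta_v$ has exactly one non-zero entry, in the column of $\varepsilon$. Expanding along this row shows that $\bar q_{B^*}/\bar q_{N(v)}$ is independent of $\theta_i$ in $G*v$. So is $\bar q_{N(v)}$, since $N(v)$ is a clique of $G*v$ that does not contain $i$. Hence $\bar q_{B^*}$ is independent of $\theta_i$.

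For (a), delete the nodes $v\notin W$ one at a time. Use the same argument with $\nu_v=\varepsilon$, $\nu_w=y_w$ for $w\ne v$, and the functions $q_B$ and $\theta_v$ in place of $q_B/\theta_v$ and $1/\theta_v$.
\end{proof}

Let $B,T\subseteq V\setminus\{i\}$, possibly overlapping. We say that $T$ \emph{blocks} $B$ if every path from $i$ to $B$ meets $T$. We call $B$ \emph{exposed} if no clique blocks it. An exposed set is not a clique, as it blocks itself.

\begin{lemma}\label{lem:exposed}
If $B$ is exposed, then $q_B$ depends on $\theta_i$.
\end{lemma}

\begin{proof}
Take a counterexample with $|V|$ minimal and, subject to that, with $|B|$ minimal. We first establish five properties.

\smallskip
\emph{(P1) Let $i\in W\subsetneq V$. If $B'$ is exposed in $G[W]$, then $q_{B'}$ depends on $\theta_i$ in $G$. Moreover, $B\cap W$ is not exposed in $G[W]$.}

Both statements follow from minimality and Lemma~\ref{lem:minor}(a).

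\smallskip
\emph{(P2) No $v\in B$ is adjacent to all other nodes of $B$.}

Otherwise $B'=B\setminus\{v\}$ is not a clique. A clique that blocks $B'$ then misses a node of $B'$. This node is adjacent to $v$, so the clique also blocks $v$. Hence $B'$ is exposed, and by \eqref{eq:add} it is a smaller counterexample.

\smallskip
\emph{(P3) $B\cap N(i)$ is a clique.}

On an induced path $a,i,b$ we have $q_{\{a,b\}}=1-\theta_a-\theta_b+\theta_a\theta_b/(1-\theta_i)$, which depends on $\theta_i$. Now use Lemma~\ref{lem:minor}(a).

\smallskip
Let $v\in B\setminus N(i)$. By minimality and Lemma~\ref{lem:minor}(b), some clique of $G*v$ blocks $B^*$ in $G*v$. Let $X_v$ be the component of $i$ after this clique is removed from $G*v$. It avoids $B\cup N(v)$, so its nodes have the same neighbors in $G$ as in $G*v$, and $G[X_v]$ is connected. Let $T_v$ be the set of nodes outside $X_v$ with a neighbor in $X_v$. It lies in the removed clique, so $v\notin T_v$ and any two nodes of $T_v$ that are non-adjacent in $G$ belong to $N(v)$.

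As $T_v$ blocks $B$, it is not a clique of $G$. Let $S_v$ be the set of nodes of $T_v$ that are non-adjacent to some other node of $T_v$. Then $S_v\subseteq N(v)$, the set $S_v$ is not a clique, and each node of $T_v\setminus S_v$ is adjacent to all other nodes of $T_v$. By \eqref{eq:add},
\begin{equation}\label{eq:shift}
q_Y=q_{S_v}-\theta(Y\setminus S_v)\qquad\text{for }S_v\subseteq Y\subseteq T_v.
\end{equation}

\emph{(P4) $S_v$ is exposed in $G[X_v\cup T_v]$. Hence $q_{S_v}$ depends on $\theta_i$, by (P1).}

A clique that blocks $S_v$ in this subgraph misses a node of $S_v$, and this node is adjacent to all of $T_v\setminus S_v$. So the clique blocks $T_v$ in the subgraph, and therefore blocks $B$ in $G$, a contradiction.

\smallskip
\emph{(P5) If $u\notin X_v\cup T_v$ is adjacent to all of $S_v$, then every set $B'\subseteq T_v\cup\{u\}$ that is not a clique is exposed in $G[X_v\cup T_v\cup\{u\}]$.}

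Let $K\not\ni i$ be a clique of this subgraph. It suffices to show that every node of $(T_v\cup\{u\})\setminus K$ can be reached from $i$ while avoiding $K$. If $u\in K$, then $K$ avoids $X_v$ and this is clear. If $u\notin K$, then by (P4) we can reach a node of $S_v\setminus K$. From there we reach $u$ and $T_v\setminus(S_v\cup K)$, and from $u$ we reach $S_v\setminus K$.

\smallskip
Call $v\in B\setminus N(i)$ \emph{terminal} if $V=X_v\cup T_v\cup\{v\}$. By (P5) with $u=v$ and by (P1), node $v$ is terminal whenever it has a non-neighbor in $B\cap T_v$.

\smallskip
\emph{Case 1: $B$ contains non-adjacent nodes $u,v$, neither of which is terminal.}
By (P3) we may assume that $v\notin N(i)$. Then $u\notin X_v\cup T_v$, so $u\notin N(i)$. In the same way $v\notin X_u\cup T_u$.

We claim that $S_u\subseteq N(v)$, possibly after exchanging $u$ and $v$. This is clear if $X_u=X_v$. Otherwise we may assume that $X_v\not\subseteq X_u$, so the connected set $X_v$ contains some $w\in T_u$. Since $u$ has no neighbor in $X_v$, the set $S_u$ avoids $X_v$. Hence $w\in T_u\setminus S_u$, and $w$ is adjacent to all of $S_u$. This gives $S_u\subseteq T_v$, and so $S_u\subseteq S_v\subseteq N(v)$.

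Write $(X,T,S)=(X_u,T_u,S_u)$. A clique cannot contain both $u$ and $v$, and both are adjacent to all of $S$. So (P4) shows that $\{u,v\}$ is exposed in $G[X\cup T\cup\{u,v\}]$, and (P1) gives $V=X\cup T\cup\{u,v\}$. By (P5) and (P1), the sets $B\cap(T\cup\{u\})$ and $B\cap(T\cup\{v\})$ are cliques. Then (P2) forces $B=\{u,v\}$.

Given that $N(u)\cup N(v)$ is idle, $u$ and $v$ are active independently, with probabilities $\nu_u/(1+\nu_u)$ and $\nu_v/(1+\nu_v)$. By \eqref{eq:theta},
\[
q_B=1-\theta_u-\theta_v+\theta_u\theta_v\,\frac{q_{N(u)\cup N(v)}}{q_{N(u)}\,q_{N(v)}}.
\]
The three sets in the fraction lie between $S$ and $T$. By \eqref{eq:shift}, the fraction equals
\[
\frac{q_S-\gamma_1}{(q_S-\gamma_2)(q_S-\gamma_3)},
\]
where the $\gamma_l$ do not involve $\theta_i$. This is a non-constant rational function of $q_S$. By (P4), $q_B$ therefore depends on $\theta_i$, a contradiction.

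\smallskip
\emph{Case 2: every non-adjacent pair in $B$ contains a terminal node.}
Let $v$ be terminal and let $b\in B\setminus N[v]$. Then $b\in T_v\setminus S_v$, so $b$ is adjacent to all of $N(v)$ and to all of $B\setminus\{v,b\}$. Thus $B$ has no three pairwise non-adjacent nodes, and $v$ and $b$ are both active with probability $\theta_b\nu_v/(1+\nu_v)$.

Assign each non-adjacent pair in $B$ to one of its terminal nodes, and let $R\neq\emptyset$ be the set of nodes that receive a pair. The other node of a pair belongs to no further pair, so it is not in $R$. By inclusion and exclusion,
\[
q_B=1-\theta(B)+\sum_{v\in R}a_v\frac{\nu_v}{1+\nu_v},
\]
where each $a_v$ is a non-empty sum of targets of nodes in $B\setminus R$. Using \eqref{eq:theta} and \eqref{eq:sym}, we find
\begin{equation}\label{eq:euler}
\frac{\partial q_B}{\partial\theta_i}=\sum_{v\in R}c_v\,\theta_v\,\frac{\partial\log\nu_i}{\partial\theta_v},
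\qquad c_v=\frac{a_v}{(1+\nu_v)\,q_{N(v)}}.
\end{equation}
For $v\in R$, the probability $q_{N(v)}$ depends on $\theta_i$ by \eqref{eq:shift} and (P4). So $\nu_v$ depends on $\theta_i$ by \eqref{eq:theta}, and $\log\nu_i$ depends on $\theta_v$ by \eqref{eq:sym}.

As in the proof of Lemma~\ref{lem:lift}, the rates extend analytically to a neighborhood of the points $(\vec\theta',0)$ with $\vec\theta'\in\Gamma(G-R)$. At these points $\nu_i>0$ and $c_v>0$. Expand $\log\nu_i$ in the variables $\theta_v$, $v\in R$, and take a monomial $\prod_v\theta_v^{n_v}$ of least positive degree whose coefficient $\varphi(\vec\theta')$ is not identically zero. Its coefficient in \eqref{eq:euler} is
\[
\varphi(\vec\theta')\sum_{v\in R}n_v\,c_v(\vec\theta',0),
\]
which is not identically zero. So $q_B$ depends on $\theta_i$, again a contradiction.
\end{proof}

\begin{theorem}\label{th:local}
Let $i\neq j$ be nodes of an arbitrary conflict graph. The rate $\nu_j(\vec\theta)$ depends on $\theta_i$ if and only if some atom contains both $i$ and $j$. In that case $\partial\nu_j/\partial\theta_i\ne0$ for almost every $\vec\theta\in\Gamma$.
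\end{theorem}

\begin{proof}
If no atom contains both nodes, then $\theta_i$ does not occur in the expression \eqref{eq:atoms} for $\nu_j$.

Now let $i,j$ lie in an atom $A$. By \eqref{eq:theta} it suffices to show that $q_{N(j)}$ depends on $\theta_i$. If $i\in N(j)$, apply Lemma~\ref{lem:minor}(a) with $W=\{i\}$. Otherwise, a clique that blocks $N(j)$ in $G-\{j\}$ would separate $i$ from $j$ in $G$, and its intersection with $A$ would be a clique separator of $G[A]$. So $N(j)$ is exposed in $G-\{j\}$, and Lemmas~\ref{lem:exposed} and~\ref{lem:minor}(a) apply. The last statement holds because the derivative is analytic on the connected set $\Gamma$.
\end{proof}

\noindent{\bf Remarks.}

1) Every node can determine its exact rate from the graph and the targets within $r$ hops if and only if any two nodes of a common atom are at distance at most $r$. For $r=1$ this says that $G$ is chordal. So the one-hop property proved in \cite{vh} fails on every other graph. For the graphs of Theorem~\ref{th:main}, two hops suffice.

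2) Short holes do not imply locality. Take $L\ge2$ layers, each consisting of two non-adjacent nodes, and join consecutive layers completely. All holes have length $4$. Yet a clique contains at most one node per layer, so the graph is a single atom, and the rates in the first layer depend on the targets in the last.

\section{Related work}\label{sec:related}

Explicit rates for equal targets on line networks can be found in \cite{vandeven}, and for arbitrary targets on trees in \cite{yun}. The closest work is \cite{vh}, which contains the chordal formula, the observation on $C_4$, and a rule for adding a node whose neighbors form a clique. Van Houdt \cite{vh2} and Swamy et al.\ \cite{swamy} showed that the clique-based Kikuchi approximation is exact on chordal graphs. The latter authors also gave a closed form for regions that are $4$-cycles, so the case $C_4$ of Theorem~\ref{th:ring} is not new.

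The idea of inverting a model on a ring by means of one auxiliary scalar goes back to Percus and Zhang \cite{percus}, who treated the Ising model. Radchenko and Rodriguez Villegas \cite{rv} proved that the power series of $1/Z_G$ is Horn hypergeometric exactly when $G$ is chordal.

Computing $\vec\nu(\vec\theta)$ is a maximum likelihood problem for a log-linear model, and $d(G)$ is its maximum likelihood degree. Models of degree one, which have rational estimates, have been characterized among discrete graphical models \cite{gms} and two-way quasi-independence models \cite{coons}. The degree is known not to increase when a model is restricted to a face of its polytope \cite{aow}. Lemma~\ref{lem:lift} is a case of this monotonicity in which we also keep track of reality and of the Galois action. The degrees in the Appendix are computed with a theorem of Huh \cite{huh}.

Since $\partial\log\nu_j/\partial\theta_i$ is an entry of the inverse covariance matrix of the activity indicators, Theorem~\ref{th:local} determines which entries of this matrix vanish for all rates. Loh and Wainwright \cite{loh} gave sufficient conditions for such zeros in discrete graphical models.

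\section{Conclusions}\label{sec:concl}

We extended the explicit back-off rates for chordal conflict graphs to all graphs whose atoms are complete or are thick rings of length four or five. We proved that no other graph admits a formula on its achievable region built from arithmetic operations and real roots, exponentials and logarithms. We also showed, for every conflict graph, that the targets a node needs are exactly those in its atoms.

If complex radicals are admitted, the class of graphs with explicit rates becomes strictly larger. We have not characterized that class.

\appendix[Proof of Lemma~\ref{lem:eleven}]

We check the three conditions of Lemma~\ref{lem:criterion}(ii) in turn.

\subsection{Degrees}

Let $\chi$ denote the topological Euler characteristic. For complex algebraic varieties it is additive over partitions and can be computed fiber by fiber. Recall that $\chi(\C)=1$ and $\chi(\C^*)=0$.

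Huh's theorem \cite[Theorem 1]{huh} states that on a smooth irreducible closed subvariety $Y$ of a complex torus, a monomial with general exponents has exactly $(-1)^{\dim Y}\chi(Y)$ critical points. Apply it to $Y=\{\vec\nu\in(\C^*)^{V(H)}:Z_H\ne0\}$, embedded by $(\vec\nu,Z_H)$. The critical points of $Z_H^{u_0}\prod_v\nu_v^{u_v}$ are the rate vectors with throughputs $-u_v/u_0$. Thus $d(H)=(-1)^{|V(H)|}\chi(Y)$. Now put
\[
\delta(H)=(-1)^{|V(H)|}\,\chi\{\vec\nu\in\C^{V(H)}:Z_H\ne0\},
\]
with $d=\delta=1$ for the graph without nodes. Partitioning by the support of $\vec\nu$ and applying M\"obius inversion gives
\begin{equation}\label{eq:mob}
\delta(H)=\sum_{W\subseteq V(H)}(-1)^{|V(H)\setminus W|}d(H[W]),\qquad d(H)=\sum_{W\subseteq V(H)}\delta(H[W]).
\end{equation}

Call $v$ \emph{removable} if $N(v)$ is a clique or consists of all other nodes. In the first case, $\nu_v=\theta_v/(1-\theta(N[v]))$, and the other nodes behave as in $H-\{v\}$ with the rates in $N(v)$ divided by $1+\nu_v$. In the second case, the other rates achieve the throughputs $\theta_w/(1-\theta_v)$ in $H-\{v\}$, and $\nu_v=\theta_vZ_{H-\{v\}}/(1-\theta_v)$. Either way $d(H)=d(H-\{v\})$.

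A removable node stays removable in induced subgraphs. So if $H$ has one, the first sum in \eqref{eq:mob} cancels in pairs and $\delta(H)=0$. Lemma~\ref{lem:long} now gives $\delta(C_4)=\delta(C_5)=1$. A \emph{doubled hole} is $C_4$ or $C_5$ with one node replaced by two adjacent copies. It has $\delta=-1$, since $Z$ depends only on the sum of the two rates.

By inspection, each non-empty proper induced subgraph of $H_1,\ldots,H_{11}$ without a removable node is a hole of length $4$ or $5$ or a doubled hole. If there are $h$ holes and $h'$ doubled holes, then $d=1+h-h'+\delta$. The values are as follows.
\[
\begin{array}{c|ccccccccccc}
&H_1&H_2&H_3&H_4&H_5&H_6&H_7&H_8&H_9&H_{10}&H_{11}\\ \hline
h&3&3&3&3&3&2&3&3&3&3&3\\
h'&0&2&2&0&0&0&0&0&2&0&0\\
\delta&-1&1&1&1&1&0&0&0&1&2&1\\ \hline
d&3&3&3&5&5&3&4&4&3&6&5
\end{array}
\]
It remains to justify the row for $\delta$.

For $H_2,\ldots,H_5$ we have $Z=1+\sum_v\nu_v+\frac12\vec\nu^{\,T}M\vec\nu$, where $M$ is the adjacency matrix of the complement. This matrix is invertible in all four cases. Completing the square writes $Z$ as a non-degenerate quadratic form in six variables plus the constant $-1$, $-1$, $-2$ or $-1/2$, respectively. So $\{Z=0\}$ is homotopy equivalent to the sphere $S^5$, and $\delta=1$.

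Each of the other graphs has a node $v$ with exactly two neighbors $a,b$, which are non-adjacent. Then
\[
Z=(1+\nu_v)f+\nu_af_a+\nu_bf_b+\nu_a\nu_bf_{ab}.
\]
Here $f=Z_{H-N[v]}$, and $f_a$, $f_b$, $f_{ab}$ are obtained by also deleting $N(a)$, $N(b)$, or both. Fix the rates outside $N[v]$ and consider the fiber of $\{Z\ne0\}$. If $f\neq0$, it is isomorphic to $\C^*\times\C^2$. If $f=0$, it has $\chi=1$ when $\nu_af_a+\nu_bf_b+\nu_a\nu_bf_{ab}=0$ is a smooth hyperbola, that is, when $f_af_bf_{ab}\neq0$, and it has $\chi=0$ otherwise. Hence
\[
\chi\{Z\ne0\}=\chi\{f=0,\ f_af_bf_{ab}\ne0\}.
\]
In suitable affine coordinates the data are as follows.
\[
\begin{array}{c|c|l|l|l|r}
&v&(x,y,z,u)&f&f_af_bf_{ab}&\chi\\ \hline
H_6&5&(1+\nu_2,\,1+\nu_3,\,\nu_6-1)&x+y+z&xy&0\\
H_7&6&(1+\nu_3,\,1+\nu_4,\,1+\nu_1)&z(x+y-1)&xy&0\\
H_8&2&(1+\nu_6,\,1+\nu_5,\,\nu_4)&xy+z&y(1+z)&0\\
H_9&4&(1+\nu_1+\nu_6,\,1+\nu_2+\nu_7,\,\nu_6,\,\nu_7)&x+y-1+zu&xy&-1\\
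H_{10}&5&(\nu_2,\,\nu_6,\,\nu_3,\,\nu_7)&\ell\ell'-xz-yu&\ell\ell'&-2\\
H_{11}&6&(1+\nu_2,\,1+\nu_5,\,\nu_3,\,\nu_4)&xy+zy+ux&xy(1+z+u)&-1
\end{array}
\]
Here $\ell=1+x+y$ and $\ell'=1+z+u$. The Euler characteristics, including that for $H_1$, are obtained as follows.
\begin{itemize}
\item For $H_1$ we have $f=xy$ after a translation, and $f_af_bf_{ab}=1$. So $\chi=1$.
\item For $H_6$ and $H_7$, the fibers over $(x,y)\in(\C^*)^2$ are points or lines. For $H_8$, the set is a torus with coordinates $y$ and $1+z$.
\item For $H_9$, the fiber over $(x,y)$ has $\chi=1$ if $x+y=1$ and $\chi=0$ otherwise. The line $x+y=1$ in $(\C^*)^2$ has $\chi=-1$.
\item For $H_{10}$ we have $f=Z_{C_4}$, so $\chi\{f=0\}=1-\delta(C_4)=0$. Each of $\{f=\ell=0\}$ and $\{f=\ell'=0\}$ is a family of lines over a line, with $\chi=1$. Their intersection is the smooth hyperbola $2xz+x+z+1=0$. The result is $0-1-1+0=-2$.
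\item For $H_{11}$, put $z=sx$ and $u=-(1+s)y$. The fiber over $s\in\C$ is the complement of the line $1+sx-(1+s)y=0$ in $(\C^*)^2$. It has $\chi=1$ for $s\notin\{0,-1\}$ and $\chi=0$ otherwise, which gives $-1$.
\end{itemize}

\subsection{Primitivity}

A transitive group of prime degree is primitive, which leaves $H_7$, $H_8$ and $H_{10}$. For these we show that the prime $d-1$ divides $|\Gal|$. The group then contains a $(d-1)$-cycle, so it is doubly transitive and hence primitive. As $H_7*3\cong H_1$ and $H_{10}*5\cong H_5$, Lemma~\ref{lem:val} settles $H_7$ and $H_{10}$.

For $H_8$, put $(\nu_3,\nu_4,\nu_6)=(y_3,y_4,1)/\varepsilon$ and $\nu_j=y_j$ for $j=1,2,5$. Then $\sigma=1-\theta_3-\theta_4-\theta_6=O(\varepsilon)$. At $\varepsilon=0$ we get a product-form distribution on the independent sets that meet the clique $\{3,4,6\}$. Its throughputs $t_1,\ldots,t_5$ are algebraically independent. Indeed, the states $\{6\},\{2,6\},\{5,6\},\{3\},\{4\},\{1,3\}$ affinely span $\R^5$ in the first five coordinates, so the covariance matrix of these coordinates is non-singular.

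In this limit, let $x$ be the probability that $1$ and $3$ are both active. Then $1$ and $4$ are both active with probability $x'=t_1-x$. The sets $\{1,3\}$ and $\{1,4\}$ are idle with probabilities $q=1-t_1-t_3+x$ and $q'=1-t_4-x$. The product form gives
\[
\frac{x}{t_3-x}=\frac{y_1}{1+y_5},\qquad \frac{x'}{t_4-x'}=\frac{y_1}{1+y_2},\qquad
1+y_2=\frac{q}{q-t_2},\qquad 1+y_5=\frac{q'}{q'-t_5}.
\]
Eliminating $y_1,y_2,y_5$ yields
\[
x\,q'\,(t_4-x')(q-t_2)-x'\,q\,(t_3-x)(q'-t_5)=0.
\]
The terms in $x^4$ cancel and the coefficient of $x^3$ is $t_2+t_5-t_3-t_4$, so this is a cubic in $x$. It has degree one in $t_2$, and none of the linear factors $x$, $q'$, $t_4-x'$ divides the second product. It is therefore irreducible, and Lemma~\ref{lem:val} shows that $3$ divides $|\Gal(H_8)|$.

\subsection{Three real branches}

Every non-empty open subset of $\Gamma(H)$ contains a generic point, so it suffices to find real solutions on such a subset.

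Suppose first that $d(H)$ is odd. The graph $H$ has a hole of length $4$ or $5$. This hole has two branches, and both are real because one is. By Lemma~\ref{lem:lift} they give two real solutions on an open subset of $\Gamma(H)$. Non-real branches come in pairs, so there is a third real one.

For $H_7$, $H_8$ and $H_{10}$ we work near $\vec\theta=0$. The polynomial $Z_{C_4}$ has a non-degenerate critical point where all rates equal $-1$, with value $-1$. Likewise, $Z_{C_5}$ has one where all rates equal $-1/2$, with value $-1/4$. Give these rates to a hole $C$ of $H$, and rate $0$ to all other nodes. All throughputs then vanish. As in Lemma~\ref{lem:lift}, the Jacobian is non-zero provided that $Z_{C-N(v)}\ne0$ for all $v\notin C$. In that case we obtain a real local inverse near $\vec\theta=0$.

In $H_8$, for each of the two holes of length $4$ and each $v\notin C$, the graph $C-N(v)$ is $P_2$ or $P_3$ and has $Z=-1$. In $H_{10}$, for each of the two holes of length $5$, the graph $C-N(v)$ is $P_3$ and has $Z=-1/4$. Together with the positive solution, this gives three real solutions for all small positive $\vec\theta$ in both graphs.

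Finally, $Z_{H_7}$ is obtained from $Z_{C_5}$ by replacing the rate of node $1$ with $(1+\nu_1)(1+\nu_6)-1$. Let $\vec y(t,\theta_2,\ldots,\theta_5)$ be the real local inverse for $C_5$ near $0$ whose coordinates are all close to $-1/2$. Fix a small $\eta>0$. For all sufficiently small positive $\vec\theta$, the function
\[
t\mapsto\bigl(1+y_1(t,\theta_2,\ldots,\theta_5)\bigr)(t-\theta_1)(t-\theta_6)-\theta_1\theta_6
\]
is negative at $t=\theta_1$ and positive at $t=\pm\eta$. It thus has a zero on each side of $\theta_1$. For such a zero $t$, set
\[
1+\nu_1=\frac{\theta_6}{t-\theta_1},\qquad 1+\nu_6=\frac{\theta_1}{t-\theta_6},\qquad \nu_j=y_j\quad(2\le j\le5).
\]
Then $(1+\nu_1)(1+\nu_6)-1=y_1$, so nodes $2,\ldots,5$ meet their targets. Since
\[
y_1=\frac{t\,(\theta_1+\theta_6-t)}{(t-\theta_1)(t-\theta_6)},
\]
node $1$ has throughput $t\,\nu_1(1+\nu_6)/y_1=\theta_1$, and similarly node $6$ has throughput $\theta_6$. These two real solutions differ in the sign of $1+\nu_1$, and neither is the positive one, because $\nu_2<0$. This gives three real solutions and completes the proof. \hfill$\square$

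\end{document}
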